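\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\hT}{\widehat{\mathcal{T}}_{RF}}
\newcommand{\hmf}{\widehat{m}_{RF}}
\newcommand{\step}[1]{\medskip\noindent\textbf{$\bullet$ #1}\par\nobreak\smallskip\noindent}

\begin{document}

\begin{center}
{\Large\bf Universally Consistent Two-Sample Tests\\[.3em] via Early-Stopped Random Forests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
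Random forests are widely used for two-sample testing. The existing power guarantees assume that the forest predicts well, and for greedy trees this is known only under structural conditions on the distributions. We show that no such condition is needed. The permutation test of Kim, Lee and Lei, computed from Breiman's forest with bootstrap samples and greedy CART splits, is consistent against every pair of distinct distributions on $\mR^D$. We require that the class proportions stay away from zero, that the number of trees exceed a certain power of $\log n$, and that the trees be stopped early, either at a fixed depth of at least $D$ or at a minimum leaf size between a power of $\log n$ and $o(n)$. With a fixed depth, the test detects a shrinking difference in any given direction at the parametric rate, up to logarithmic factors. Early stopping cannot be dropped: with fully grown trees and unequal class proportions, the power can tend to zero. The main step is to prove that a bootstrap tree finds the signal with probability at least a negative power of $\log n$, even when no single split has any population gain.
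\end{abstract}

\section{Introduction}

Let $P_0$ and $P_1$ be distributions on $\mR^D$, and suppose that a sample from each is available for testing $H_0:P_0=P_1$. Attach a label $Y_i\in\{0,1\}$ to each of the $n$ pooled observations $X_i$. The null hypothesis then says that $m(x)=\mP(Y=1\mid X=x)$ equals the constant $\pi_1=\mP(Y=1)$. \citet{kll} turned this observation into a general method, in which one estimates $m$ by regression, measures the distance of the estimate from a constant, and calibrates by permuting the labels. In their main simulations and their data analysis the estimate is the random forest $\hmf$ of \citet{breiman}, and the statistic is
\begin{align}\label{eq:stat}
\hT=\frac1n\sum_{i=1}^n\{\hmf(X_i)-\widehat\pi_1\}^2,\qquad \widehat\pi_1=\frac1n\sum_{i=1}^nY_i .
\end{align}
Forests suit this task because they accept mixed discrete and continuous variables, heavy tails and irrelevant coordinates.

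A basic requirement of an omnibus test is that its power tend to one against every fixed alternative. Energy and kernel tests have this property under mild or no conditions \citep{szekely,gretton}. To the best of our knowledge, it has not been established for a test based on Breiman's forest. The theory of \citet{kll} derives power from a vanishing mean integrated square error (MISE). A greedy tree, however, chooses one split at a time, and a difference between $P_0$ and $P_1$ may be invisible to every single split. Known bounds on the MISE of greedy forests rely on assumptions that exclude such differences.

The goal of this work is to analyze the test without going through the MISE. We prove the following, for class proportions bounded away from zero and for every value of the feature subsampling parameter.
\begin{itemize}
\item The test is consistent against \emph{every} pair $P_0\ne P_1$ if the forest has at least $(\log n)^c$ trees and the trees have either a fixed depth of at least $D$ or a minimum leaf size $k$ with $(\log n)^c\le k=o(n)$. The exponent $c$ does not depend on the two distributions, which may have atoms, singular parts and arbitrary dependence between coordinates.
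\item With a fixed depth, the test remains consistent when the difference $P_1-P_0$ is multiplied by $n^{-1/2}(\log n)^c$. No test can improve this by more than the logarithmic factor.
\item With fully grown trees and any $\pi_1\neq1/2$, there is an alternative on the real line against which the power tends to zero.
\end{itemize}
The first two statements follow from one finite-sample bound. The underlying reason is that a test needs much less than an estimator does. It is enough that a small fraction of the trees find the signal and that the other trees do not cancel it.

\subsection{Motivating Example}
Let $P_0$ and $P_1$ be normal distributions with the same one-dimensional marginals and different correlations. Every split of the root then has zero population gain, so the first split is decided by noise. Moreover, noise splits tend to fall near the edge of the sample \citep{cart,ishwaran,cattaneo}, where they reveal little about the correlation. Nevertheless, \citet{hediger} report that a forest test rejects in an example of this kind.

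Our analysis gives a mechanism for this behavior. The noise near the edge is only of order $\sqrt{\log\log n}$ in standard units. A bootstrap sample produces a fluctuation of that size at a prescribed central location with probability $(\log n)^{-O(1)}$, and a tree that splits there sees the signal at its next step. We show that this picture is valid for arbitrary distributions and interactions of any order.

\subsection{Related Work}
Forests have been used for two-sample testing by \citet{gagnon}, \citet{kll}, \citet{cai} and \citet{hediger}. The consistency results of \citet{gagnon}, \citet{krsw} and \citet{hediger} take as an assumption that the fitted classifier predicts better than chance. \citet{panda} show that a forest kernel is asymptotically characteristic, assuming that the cells shrink. We make no assumption on the output of the algorithm.

Forests with CART splits are known to be consistent for additive models \citep{scornet,klusowski}, under a sufficient impurity decrease condition \citep{chi}, and for binary features under submodularity \citep{syrgkanis}. In the other direction, \citet{bdl} construct a distribution on which a greedy forest is inconsistent, and \citet{blum} document poor performance on pure interactions. \citet{tan} prove that, with uniform binary features, greedy forests need exponentially many samples in $D$ to estimate a pure interaction. Our results apply to all of these distributions.

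The uniform control of leaf averages in our proof is in the spirit of \citet{wager}, and the view of the bootstrap as randomizing the split point goes back to \citet{buhlmann}. The new ingredients are a change of measure that steers a greedy tree to a prescribed cell and a distribution-free bound on the noise that the tree meets along the way.

\subsection{Overview of this paper}
Section~\ref{sec:frame} describes the alternatives, the forest and the test. Section~\ref{sec:global} bounds the testing error and derives consistency and local power. Section~\ref{sec:tree} states the results on a single bootstrap tree on which this bound rests. Section~\ref{sec:small} shows that the test can fail when the leaves are small. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation.} We write $\pi_0=1-\pi_1$, $P_X=\pi_0P_0+\pi_1P_1$ and $g=m-\pi_1$. The densities of $P_0$ and $P_1$ with respect to a common measure are $f_0$ and $f_1$. A \emph{half-space} is a set $\{x:x_j\le a\}$ or $\{x:x_j>a\}$ with $a\in[-\infty,\infty]$. A \emph{box} is a finite intersection of half-spaces, and an \emph{$r$-box} is an intersection of at most $r$ of them. For $A\subseteq\mR^D$, $|A|$ is the number of observations in $A$ and $P_n(A)=|A|/n$. We set $0/0=0$.

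\section{Framework}\label{sec:frame}

\subsection{Alternatives}
We classify alternatives by the smallest number of coordinates on which the two distributions differ.

\begin{definition}\label{def:class}
For an integer $\ell\ge1$ and $\epsilon,t\in(0,1]$, let $\mathcal M(\ell,\epsilon,t)$ be the set of pairs $(P_0,P_1)$ such that
\begin{enumerate}
\item[(i)] $P_0$ and $P_1$ have the same marginal on every set of fewer than $\ell$ coordinates;
\item[(ii)] $|f_1-f_0|\le t(f_0+f_1)$;
\item[(iii)] $|P_1(O)-P_0(O)|\ge\epsilon t$ for some $\ell$-box $O$.
\end{enumerate}
\end{definition}

These classes exhaust the alternative hypothesis. If $P_0\ne P_1$, let $\ell\le D$ be the smallest size of a set of coordinates on which the marginals differ. The corresponding distribution functions differ at some point, and (ii) always holds with $t=1$. Hence $(P_0,P_1)\in\mathcal M(\ell,\epsilon,1)$ for some $\epsilon>0$. With $\bar P=(P_0+P_1)/2$, the shrunken pair
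\begin{align}\label{eq:shrink}
P_{y,t}=\bar P+t(P_y-\bar P),\qquad y=0,1,
\end{align}
then belongs to $\mathcal M(\ell,\epsilon,t)$ for the same $\ell$ and $\epsilon$.

\subsection{Test Statistics and Algorithms}
The forest has four parameters: the number of trees $M$, the number $q\in\{1,\dots,D\}$ of candidate coordinates at a node, the maximum depth $L\in\{1,2,\dots,\infty\}$, and the minimum leaf size $k\in\{1,\dots,n\}$. Let $W_i$ be the number of times that observation $i$ appears in a bootstrap sample, and put
\begin{align*}
N(A)=\sum_{X_i\in A}W_i,\qquad S(A)=\sum_{X_i\in A}W_i(Y_i-\widehat\pi_1).
\end{align*}
Splitting a node $A$ by a half-space $H$ so as to minimize the residual sum of squares, or equivalently the Gini impurity, is the same as maximizing
\begin{align*}
\mathcal C(A,H)=\frac{S(A\cap H)^2}{N(A\cap H)}+\frac{S(A\setminus H)^2}{N(A\setminus H)} .
\end{align*}
The split is \emph{admissible} if $N(A\cap H)\ge k$ and $N(A\setminus H)\ge k$. Algorithms~\ref{alg:forest} and~\ref{alg:test} give the forest and the test. Each tree has at most
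\begin{align*}
K=\min\{2^L,\;n/k\}
\end{align*}
leaves. Ties between splits, including the position of a threshold between consecutive bootstrap values, may be resolved by any measurable rule at the time the node is split. Algorithm~\ref{alg:test} is the procedure of \citet{kll}, with ties between statistics counted against rejection.

\begin{algorithm}[t]
\caption{Random Forest}\label{alg:forest}
\begin{enumerate}\itemsep0pt
\item[(1)] Draw $n$ observations uniformly with replacement. Start from the root $\mR^D$ at depth $0$.
\item[(2)] A node is a leaf if it has depth $L$ or its bootstrap labels are all equal. Otherwise, draw $q$ coordinates uniformly without replacement and make an admissible split on one of them that maximizes $\mathcal C$. If there is no such split, the node is a leaf.
\item[(3)] On each leaf $A$, predict the bootstrap mean $\widehat\pi_1+S(A)/N(A)$.
\item[(4)] Repeat (1)--(3) independently to obtain $\widehat m_1,\dots,\widehat m_M$. Return their average $\hmf$.
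\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{Two-Sample Testing via Random Forests}\label{alg:test}
\begin{enumerate}\itemsep0pt
\item[(1)] Compute $\hT$ in (\ref{eq:stat}).
\item[(2)] For $b=1,\dots,B$, where $B\ge2/\alpha$, permute the labels uniformly at random, grow a new forest and compute its statistic $\hT^{(b)}$.
\item[(3)] Reject $H_0$ if $p=\{1+\sum_{b=1}^BI(\hT^{(b)}\ge\hT)\}/(B+1)$ is at most $\alpha$.
\end{enumerate}
\end{algorithm}

\subsection{Sampling Schemes}
Under \emph{i.i.d.\ sampling}, the labels are independent Bernoulli$(\pi_1)$ variables. Under \emph{separate sampling}, the number $n_1$ of ones is fixed, $\pi_1=n_1/n$, and the observations are listed in uniformly random order. In both cases the $X_i$ are independent given the labels, with $X_i\sim P_{Y_i}$. We assume throughout that $\kappa\le\pi_1\le1-\kappa$ for a fixed $\kappa\in(0,1/2]$.

\section{Global Two-Sample Tests via Random Forests}\label{sec:global}

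\subsection{The Testing Error}
Our main theorem holds in finite samples.

\begin{theorem}\label{thm:main}
Consider i.i.d.\ sampling or separate sampling, and fix $\ell$, $\kappa$, $\epsilon$ and $\alpha,\beta\in(0,1)$. There exist constants $c_1=c_1(\ell,\kappa)$ and $C_1=C_1(\ell,\kappa,\epsilon,\alpha,\beta)$ with the following property. Let $\Gamma_n=(2D)^{C_1}(\log n)^{c_1}$, and suppose that
\begin{align*}
L\ge\ell,\qquad k\le n/C_1,\qquad M\ge\Gamma_n,\qquad \Gamma_nK/n\le t^2\le1 .
\end{align*}
Then, for every $D\ge\ell$ and every $q$, the test in Algorithm~\ref{alg:test} satisfies
\begin{align*}
&\text{$\bullet$ Type I error: }\ \sup_{P_0=P_1}\mP(p\le\alpha)\le\alpha\quad\text{and}\\
&\text{$\bullet$ Type II error: }\ \sup_{(P_0,P_1)\in\mathcal M(\ell,\epsilon,t)}\mP(p>\alpha)\le\beta .
\end{align*}
\end{theorem}

\subsection{Universal Consistency and Local Power}
The exponent $c_1$ does not depend on $\epsilon$. As a result, one choice of tuning parameters serves all alternatives.

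\begin{corollary}[Universal consistency]\label{cor:universal}
Fix $D$, $\kappa$ and $\alpha$. There exists $c=c(D,\kappa)$ such that, if
\begin{align}\label{eq:tuning}
L_n\ge D,\qquad k_n=o(n),\qquad K_n\le n/(\log n)^c,\qquad M_n\ge(\log n)^c
\end{align}
for all large $n$, then $\mP(p\le\alpha)\to1$ for every pair $P_0\ne P_1$ on $\mR^D$.
\end{corollary}

Condition (\ref{eq:tuning}) allows trees of unlimited depth with $(\log n)^c\le k_n=o(n)$. It also allows $k_n=1$ with any fixed $L\ge D$, which amounts to cutting fully grown trees at depth $L$.

\begin{corollary}[Local power]\label{cor:local}
Assume the conditions of Corollary~\ref{cor:universal}, fix $P_0\ne P_1$, and draw the data from the pair (\ref{eq:shrink}) with $t=t_n\le1$. Then $\mP(p\le\alpha)\to1$ if $t_n^2\ge K_n(\log n)^c/n$. In particular, for a fixed depth $L\ge D$, it suffices that $t_n\ge n^{-1/2}(\log n)^c$. Conversely, if $t_n=o(n^{-1/2})$, every level $\alpha$ test has power at most $\alpha+o(1)$.
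\end{corollary}

\begin{remark}
These results do not follow from any bound on the MISE. For instance, when $D=L=1$ the function $\hmf$ has total variation at most one. It therefore cannot converge to a smooth $m$ of larger variation under a uniform design, although the test is consistent.
\end{remark}

\begin{remark}
The dimension may grow in Theorem~\ref{thm:main}. Take $k=1$, a fixed $L\ge\ell$ and $M=n$. Then the type II error over $\mathcal M(\ell,\epsilon,1)$ is at most $\beta$ once $n\ge(2D)^C$, for a constant $C$ that does not depend on $D$. For example, the uniform distributions on $\{x\in\{\pm1\}^D:x_1x_2=1\}$ and on $\{x\in\{\pm1\}^D:x_1x_2=-1\}$ form a pair in $\mathcal M(2,1/2,1)$. The forest tells them apart from polynomially many samples, whereas it needs exponentially many to estimate $m$ \citep{tan}.
\end{remark}

\section{The Splits of a Bootstrap Tree}\label{sec:tree}

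In this section we use separate sampling, so that $\widehat\pi_1=\pi_1$.

\subsection{The Probability of Finding the Signal}
We measure what a tree has found by
\begin{align*}
\mathcal E=\sum_{\text{leaves }A}\frac{S(A)^2}{N(A)} .
\end{align*}
For a pair in $\mathcal M(\ell,\epsilon,t)$, the total signal $n\int g^2dP_X$ is at most $nt^2$. The next theorem says that a tree attains this order with a probability that decays only logarithmically in $n$.

\begin{theorem}\label{thm:tree}
There exist $c_2=c_2(\ell,\kappa)$ and $C_2=C_2(\ell,\kappa,\epsilon,\beta)$ with the following property. Let $\rho=(2D)^{-C_2}(\log n)^{-c_2}$. Suppose that $(P_0,P_1)\in\mathcal M(\ell,\epsilon,t)$, $L\ge\ell$, $k\le n/C_2$ and $nt^2\ge1/\rho$. Then, with probability at least $1-\beta$ over the data,
\begin{align*}
\mP\Big(\mathcal E\ge\frac{\kappa^2\epsilon^2}{16}\,nt^2\ \Big|\ \text{data}\Big)\ge\rho .
\end{align*}
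\end{theorem}

By Definition~\ref{def:class}(i), the first $\ell-1$ splits on any branch are decided by noise alone. The proof perturbs the resampling probabilities so that these splits fall close to $\ell-1$ faces of the box $O$. The perturbation has to dominate the noise, and its size determines $\rho$.

\subsection{The Noise along a Greedy Path}
The largest standardized noise over all boxes can be of order $\sqrt{\log n}$, because a box may end next to a thin slab with an unusual run of labels. Dominating noise of this size would cost a power of $n$ in $\rho$, which would rule out polylogarithmic leaves and the nearly parametric rate. We therefore show that the boxes chosen by CART do not have such slabs, even though they are chosen from the same noise.

\begin{definition}\label{def:greedy}
Fix $\delta\in(0,1/4)$. The split of $A$ by $H$ is \emph{$\delta$-balanced} if $|A\cap H|\ge\delta n$ and $|A\setminus H|\ge\delta n$. Boxes $A_0=\mR^D$ and $A_i=A_{i-1}\cap H_i$, $1\le i\le r$, form a \emph{greedy path} of length $r$ if each split is $2\delta$-balanced and maximizes $\mathcal C(A_{i-1},\cdot)$ among the $\delta$-balanced splits on the same coordinate.
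\end{definition}

Put $\omega=\sqrt{(\log n)/n}$. For a nonrandom function $h$ with $|h|\le\omega$, define
\begin{align}\label{eq:tilt}
h_i=h(X_i,Y_i),\qquad \bar h=\frac1n\sum_{i=1}^nh_i,\qquad w_i=1+h_i-\bar h .
\end{align}
Let $\mQ$ be the law under which the data are generated as before and each of the $n$ bootstrap draws selects observation $i$ with probability $w_i/n$. The drift created in a set $E$, and the standardized error around it, are
\begin{align*}
V(E)=\sum_{X_i\in E}h_i(Y_i-\pi_1),\qquad e(E)=\frac{S(E)}{\sqrt{N(E)}}-\frac{V(E)}{\sqrt{|E|}} .
\end{align*}

\begin{proposition}\label{prop:noise}
Fix $\ell\ge2$, $\kappa$ and $\delta$. Suppose that $D\le n$ and that Definition~\ref{def:class}(i) holds. Let $\lambda=\log(2D\log n)$. There is a constant $C_0$, depending only on $\ell$, such that with $\mQ$-probability tending to one,
\begin{align*}
|e(A_r\cap H)|\le C_0\sqrt\lambda
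\end{align*}
for all greedy paths of length $0\le r\le\ell-2$ and all half-spaces $H$. The convergence is uniform in $D$, $P_0$, $P_1$ and $h$.
\end{proposition}

\section{Forests with Small Leaves}\label{sec:small}

When the leaves have bounded size, the forest fits a constant share of the label noise. An alternative can reduce this noise by more than it adds signal.

\begin{theorem}\label{thm:small}
Consider i.i.d.\ sampling with $D=1$ and $L=\infty$, and place each threshold midway between consecutive bootstrap values. Suppose that either
\begin{enumerate}
\item[(a)] $k=1$ and $\pi_1\ne1/2$, or
\item[(b)] $k$ is fixed and $\pi_1\le1/(800k^2)$.
\end{enumerate}
Then there exist $P_0\ne P_1$ such that $\mP(p\le\alpha)\to0$ for every $\alpha\in(0,1)$ and all sequences $M_n$ and $B_n$.
\end{theorem}

\begin{remark}
The two distributions are mixtures of an atom and a uniform distribution, so the failure occurs for data of mixed type. The proof of (b) applies also to the rule that stops splitting at nodes with at most $s$ bootstrap points, provided that $\pi_1\le1/(200s^2)$. \citet{hediger} found a different failure under imbalance, which concerns accuracy tests and comes from thresholding $m$ at $1/2$.
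\end{remark}

\section{Conclusions}
We have shown that the regression test based on Breiman's forest is consistent against all alternatives under the tuning conditions (\ref{eq:tuning}), and that with a fixed depth it has nearly parametric power in each direction. The argument does not require the forest to estimate the regression function well.

Several questions remain open. Our exponents grow exponentially in $\ell$ and are far too large to guide the choice of tuning parameters. We do not know whether $k_n\to\infty$ at an arbitrarily slow rate is sufficient, or whether fully grown trees give a consistent test when $\pi_1=1/2$. Finally, our bounds are uniform over each class $\mathcal M(\ell,\epsilon,t)$, but we do not claim uniformity over all pairs at a given Kolmogorov distance, since a very weak effect of low order may divert the trees from a strong interaction.

\appendix
\section{Proofs}\label{sec:proofs}

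Put $\sigma=\kappa\epsilon/2$. We have $g=\pi_0\pi_1(f_1-f_0)/(\pi_0f_0+\pi_1f_1)$, and the denominator is at least $\pi_0\pi_1(f_0+f_1)$. Hence a pair in $\mathcal M(\ell,\epsilon,t)$ satisfies
\begin{align}\label{eq:g}
|g|\le t,\qquad \Big|\int_Og\,dP_X\Big|\ge\sigma t,\qquad \int_Eg\,dP_X=0\ \text{ for every $(\ell-1)$-box }E .
\end{align}
The conditions $k\le n/C_1$ and $k\le n/C_2$ allow us to assume, in the proofs of Theorems~\ref{thm:main} and~\ref{thm:tree}, that $n$ exceeds any constant depending on the fixed parameters.

\subsection{Proof of Theorem~\ref{thm:main}}
Under $H_0$, given $X_1,\dots,X_n$ and the number of ones, the label vector and its $B$ permutations are independent and uniform. The $B+1$ statistics are then conditionally i.i.d., which gives the type I error bound.

For the type II error, i.i.d.\ sampling reduces to separate sampling by conditioning on the number of ones. Indeed, Definition~\ref{def:class} does not involve $\pi_1$, and $\widehat\pi_1\in[\kappa/2,1-\kappa/2]$ with probability tending to one. So assume separate sampling. In this subsection $C$ denotes absolute constants.

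\step{A uniform bound over boxes}
Let $\Lambda=D\log n$ and $G(A)=\sum_{X_i\in A}g(X_i)$. We claim that, for one bootstrap sample and with probability at least $1-n^{-2}$, every box $A$ satisfies
\begin{align}\label{eq:leaf}
|S(A)-G(A)|\le C\big(\sqrt{\Lambda N(A)}+\Lambda\big),\qquad |A|\le2N(A)+C\Lambda .
\end{align}
First generate i.i.d.\ pairs with class probability $\pi_1=n_1/n$, keeping $S$ centered at $\pi_1$, and condition on the $X_i$. Boxes cut out at most $(n+1)^{2D}$ subsets of the sample. Apply Hoeffding's inequality to $\sum_{X_i\in A}\{Y_i-m(X_i)\}$ and, given the labels, Bernstein's inequality to the bootstrap draws. With probability at least $1-n^{-4}$, both $|S(A)-G(A)|$ and $|N(A)-|A||$ are at most $C(\sqrt{\Lambda|A|}+\Lambda)$ for all $A$. This implies (\ref{eq:leaf}). Separate sampling is obtained by conditioning on $\sum_iY_i=n_1$, an event of probability at least $1/(n+1)$, so the claim follows. The same argument with independent Bernoulli$(\pi_1)$ labels shows that (\ref{eq:leaf}) holds for permuted data with $G=0$.

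\step{The permuted statistic}
We always have $|S(A)|\le N(A)$. Thus (\ref{eq:leaf}) with $G=0$ gives $S(A)^2/N(A)\le C\Lambda$ and then $|A|S(A)^2/N(A)^2\le C\Lambda$. Summing over at most $K$ leaves and applying Jensen's inequality to the average over trees, we obtain
\begin{align}\label{eq:null}
\mE\,\hT^{(b)}\le CK\Lambda/n .
\end{align}

\step{The observed statistic}
On the event (\ref{eq:leaf}), each leaf satisfies
\begin{align*}
\frac{G(A)S(A)}{N(A)}\ge\frac{S(A)^2}{N(A)}-C\sqrt\Lambda\,\frac{|S(A)|}{\sqrt{N(A)}}-C\Lambda\ge\frac{S(A)^2}{2N(A)}-C\Lambda .
\end{align*}
Therefore the $\nu$th tree, with its value $\mathcal E_\nu$ of $\mathcal E$, satisfies
\begin{align}\label{eq:corr}
\sum_{i=1}^ng(X_i)\{\widehat m_\nu(X_i)-\pi_1\}\ge\tfrac12\mathcal E_\nu-r_\nu ,
\end{align}
where $r_\nu=CK\Lambda$ if (\ref{eq:leaf}) holds for this tree and $r_\nu=2n$ otherwise. Note that $\mE r_\nu\le CK\Lambda$.

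Take $c_2$, $C_2$ and $\rho$ from Theorem~\ref{thm:tree} with $\beta/8$ in place of $\beta$, and set $c_1=2c_2+1$. By choosing $C_1$ large, we can make $M\rho$ and $\rho^2nt^2/(K\Lambda)$ exceed any given constant. Each of the following then fails with probability at most $\beta/8$: the data satisfy the conclusion of Theorem~\ref{thm:tree}; given such data, at least $M\rho/2$ trees have $\mathcal E_\nu\ge\sigma^2nt^2/4$; and the average of the $r_\nu$ is at most $8CK\Lambda/\beta$. When all three hold, averaging (\ref{eq:corr}) and using the Cauchy--Schwarz inequality give
\begin{align*}
t\,\hT^{1/2}\ge\frac{\rho\sigma^2t^2}{16}-\frac{8CK\Lambda}{\beta n}\ge\frac{\rho\sigma^2t^2}{32}.
\end{align*}
So $\hT\ge T_0:=(\rho\sigma^2t/32)^2$ with probability at least $1-\beta/2$. By (\ref{eq:null}), $\mP(\hT^{(b)}\ge T_0)\le\alpha\beta/4$ for large $C_1$. By Markov's inequality, at most $\alpha B/2$ permuted statistics reach $T_0$, except with probability $\beta/2$. On the intersection of these events, $p\le(1+\alpha B/2)/(B+1)\le\alpha$. \qed

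\subsection{Proofs of Corollaries~\ref{cor:universal} and~\ref{cor:local}}
Take $c=1+\max_{\ell\le D}c_1(\ell,\kappa)$. Given $P_0\ne P_1$, choose $\ell$ and $\epsilon$ as after Definition~\ref{def:class}. For each $\beta$, the conditions of Theorem~\ref{thm:main} hold for all large $n$, with $t=1$ or $t=t_n$. This proves the statements on consistency.

For the converse, the chi-square divergence of $P_{y,t}$ from $\bar P$ is at most $t^2$. Hence the likelihood ratio of the sample with respect to the null pair $(\bar P,\bar P)$ has second moment at most $\exp(nt_n^2)\to1$, and the total variation distance tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}

\step{The target path and the change of measure}
Write $O=H_1^\star\cap\dots\cap H_\ell^\star$. By the last part of (\ref{eq:g}), replacing one $H_i^\star$ by its complement only changes the sign of $\int_Og\,dP_X$. We may therefore choose the sides, one after another, so that $O_i=H_1^\star\cap\dots\cap H_i^\star$ and $p_i=P_X(O_i)$ satisfy $p_i\le p_{i-1}/2$, where $O_0=\mR^D$. Since $|g|\le t$, we have $p_i\ge\sigma$. Put $\gamma=1/100$, $\delta=\sigma/8$ and
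\begin{align*}
\phi=\sum_{i=1}^{\ell-1}\frac{\gamma^i}{\sqrt{p_i}}\,I_{O_i},\qquad h(x,y)=\frac{z}{\sqrt n}\,\frac{\phi(x)}{y-\pi_1},\qquad z^2=c_3\log\log n+C_3\log(2D).
\end{align*}
Here $c_3=(12C_0\gamma^{-2\ell})^2$, and $C_3\ge c_3$ is chosen below. If $\ell=1$, then $\phi=0$, Proposition~\ref{prop:noise} is not needed, and we set $C_0=1$. Note that $0\le\phi\le\sigma^{-1/2}$ and $z^2\ge c_3\lambda$. The hypothesis $nt^2\ge1/\rho$ gives $\log(2D)\le(\log n)/C_2$. Thus $D\le n$ and $|h|\le\omega$ once $C_2$ is large in terms of $C_3$ and the fixed parameters. Let $\mQ$ be the corresponding law in (\ref{eq:tilt}).

For any $h$ in (\ref{eq:tilt}), define
\begin{align*}
Z_y(E)=\sum_{X_i\in E,\,Y_i=y}(W_i-w_i)\quad(y=0,1),\qquad Z_2(E)=\sum_{X_i\in E}(Y_i-\pi_1).
\end{align*}
Then
\begin{equation}\label{eq:decomp}
\begin{aligned}
S(E)&=V(E)+\pi_0Z_1(E)-\pi_1Z_0(E)+(1-\bar h)Z_2(E),\\
\big|N(E)-|E|\big|&\le|Z_0(E)|+|Z_1(E)|+2\omega|E| .
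\end{aligned}
\end{equation}

\step{The good event}
For $n$ i.i.d.\ observations and a class of sets of VC dimension $v\geq1$, the expected largest deviation of a count from its mean is at most an absolute constant times $\sqrt{vn}$ \citep[Theorem 8.3.23]{vershynin}. The $2\ell$-boxes cut out at most $\{2D(v+1)\}^{2\ell}$ subsets of $v$ points, so their VC dimension is at most $C(\ell)\log(2D)$. Apply this bound to each of the two samples and, given the data, to the bootstrap draws. By Markov's inequality, there is $C_4=C_4(\ell,\beta)$ such that, with $\mQ$-probability at least $1-\beta/4$, all $2\ell$-boxes $E$ satisfy
\begin{align}\label{eq:vc}
\max\Big\{|Z_0(E)|,\ |Z_1(E)|,\ \Big|Z_2(E)-n\!\int_Eg\,dP_X\Big|,\ \big||E|-nP_X(E)\big|\Big\}\le C_4\sqrt{n\log(2D)} .
\end{align}
Let $\mathcal G$ be the event that (\ref{eq:vc}) and the conclusion of Proposition~\ref{prop:noise} both hold. It depends only on the data and the bootstrap sample, and $\mQ(\mathcal G)\ge1-\beta/2$ for large $n$. By (\ref{eq:g}), (\ref{eq:decomp}) and (\ref{eq:vc}), the following hold on $\mathcal G$ for large $n$.
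\begin{enumerate}
\item[(G1)] For $1\le i\le\ell$, we have $p_i/2\le P_n(O_i)\le2p_i$ and $P_n(O_{i-1}\setminus O_i)\ge p_i/2$. In particular, $\int\phi^2dP_n\le1$.
\item[(G2)] Every $\ell$-box with $|E|\ge\delta n$ has $N(E)\ge\delta n/2\ge k$.
\item[(G3)] Every $(\ell-1)$-box with $|E|\ge\delta n$ contains both bootstrap labels and satisfies $|e(E)|\le C_5\sqrt{\log(2D)}$, where $C_5=C_5(\ell,\beta,\delta)$.
\end{enumerate}
For (G3), note that $|S(E)-V(E)|\le3C_4\sqrt{n\log(2D)}$, $|V(E)|\le\omega|E|$ and $N(E)/|E|=1+O(\omega)$. These give the bound on $e(E)$. They also give $|S(E)|<\kappa N(E)$, which is impossible if all labels agree.

\step{Stability of the best split}
Let
\begin{align*}
\mathcal R(A,H)=\min_{a,b}\int_A(\phi-aI_H-bI_{H^c})^2\,dP_n .
\end{align*}
We claim the following under (G1), for $1\le i\le\ell-1$ and $0\le x\le\gamma^{2i+2}$. If $\mathcal R(O_{i-1},H)\le\mathcal R(O_{i-1},H_i^\star)+x$, then, after possibly replacing $H$ by its complement,
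\begin{align}\label{eq:stable}
P_n\big(O_{i-1}\cap(H\triangle H_i^\star)\big)\le2x\gamma^{-2i}p_i .
\end{align}
On $O_{i-1}$, write $\phi=\text{const}+\gamma^ip_i^{-1/2}\psi$, where $\psi=\sum_{j=i}^{\ell-1}\gamma^{j-i}(p_i/p_j)^{1/2}I_{O_j}$. Thus $\psi\ge1$ on $O_i$ and $\psi=0$ elsewhere. Let $\mu$ be the restriction of $P_n/p_i$ to $O_{i-1}$, with $L^2$ norm $\|\cdot\|$. Then $\gamma^{-2i}\mathcal R(O_{i-1},H)=\min_{a,b}\|\psi-aI_H-bI_{H^c}\|^2$. Let $\chi=aI_H+bI_{H^c}$ attain this minimum.

By (G1), $\|\psi-I_{O_i}\|\le2\gamma$. Hence $\|\psi-\chi\|^2\le5\gamma^2$ and $\|\chi-I_{O_i}\|\le5\gamma$. Both $O_i$ and $O_{i-1}\setminus O_i$ have $\mu$-measure at least $1/2$. So one of $a,b$ is within $0.1$ of $1$ and the other is within $0.1$ of $0$. Name the sides of $H$ so that $a$ is near $1$, and put $\chi^\star=aI_{H_i^\star}+bI_{(H_i^\star)^c}$. On $O_{i-1}\cap(H\triangle H_i^\star)$, the difference $(\psi-\chi)^2-(\psi-\chi^\star)^2$ equals either $(a-b)(2\psi-a-b)$ with $\psi\ge1$, or $a^2-b^2$. Both exceed $1/2$. Elsewhere on $O_{i-1}$ the difference is zero. Therefore
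\begin{align*}
\gamma^{-2i}\mathcal R(O_{i-1},H)\ge\gamma^{-2i}\mathcal R(O_{i-1},H_i^\star)+\tfrac12\mu(H\triangle H_i^\star),
\end{align*}
which proves (\ref{eq:stable}).

\step{The tree follows the target path}
Define $\eta_0=0$ and
\begin{align*}
\eta_i=\eta_{i-1}+2\gamma^{-2\ell}\big(6C_5C_3^{-1/2}+2\eta_{i-1}/\sigma\big).
\end{align*}
Since $C_5$ does not depend on $C_3$, we can choose $C_3$ so that $\eta_{\ell-1}\le\sigma\gamma^{2\ell}/4$.

Work on $\mathcal G$. Suppose that, for some $1\le i\le\ell$, the tree has a node $A$ at depth $i-1$ that ends a greedy path and satisfies $P_n(A\triangle O_{i-1})\le\eta_{i-1}$. This is true of the root. Suppose also that the coordinate of $H_i^\star$ is among those drawn at $A$. By (G1)--(G3), the split by $H_i^\star$ is $\delta$-balanced and admissible, and $A$ contains both labels. As $L\ge\ell$, the tree splits $A$ by some $H$ with $\mathcal C(A,H)\ge\mathcal C(A,H_i^\star)$.

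First let $i\le\ell-1$. Let $\bar e$ be the largest value of $|e|$ on the four sets produced by these two splits. Put $\Psi(H)=\{\int_A\phi^2dP_n-\mathcal R(A,H)\}^{1/2}\le1$. Since $V(E)/\sqrt{|E|}=z\int_E\phi\,dP_n/\sqrt{P_n(E)}$, the triangle inequality in $\mR^2$ gives
\begin{align*}
\big|\mathcal C(A,H)^{1/2}-z\Psi(H)\big|\le\sqrt2\,\bar e ,
\end{align*}
and likewise for $H_i^\star$. Hence $\Psi(H_i^\star)^2-\Psi(H)^2\le6\bar e/z$. Because $0\le\phi\le\sigma^{-1/2}$, replacing $A$ by $O_{i-1}$ changes $\mathcal R$ by at most $\eta_{i-1}/\sigma$. It follows that
\begin{align*}
\mathcal R(O_{i-1},H)\le\mathcal R(O_{i-1},H_i^\star)+x,\qquad x=6\bar e/z+2\eta_{i-1}/\sigma .
\end{align*}

We bound $\bar e$ twice. Proposition~\ref{prop:noise} gives $\bar e\le C_0\sqrt\lambda$, so $x\le\gamma^{2\ell}$ and (\ref{eq:stable}) applies. By (\ref{eq:stable}) and (G1), each child of $A$ has $P_n$-measure at least $p_i/2-2\gamma^2p_i-\eta_{i-1}\ge2\delta$. All $\delta$-balanced splits of $A$ are admissible by (G2), so $A\cap H$ extends the greedy path. Now (G3) applies to all four sets and gives $\bar e/z\le C_5C_3^{-1/2}$. Substituting this into (\ref{eq:stable}) yields $P_n((A\cap H)\triangle O_i)\le\eta_i$. This completes the induction step.

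Now let $i=\ell$ and $E=A\cap H_\ell^\star$. Applying (\ref{eq:vc}) to $A$, $O_{\ell-1}$ and their intersection gives $P_X(A\triangle O_{\ell-1})\le\sigma/4$. Hence $|\int_Eg\,dP_X|\ge3\sigma t/4$ by (\ref{eq:g}). We take $c_2\ge2$, so that $nt^2\ge\log^2n$. Then (\ref{eq:decomp}) and (\ref{eq:vc}) give $|S(E)|\ge\sigma nt/2$ for large $n$. Further splitting can only increase $\sum S^2/N$, so
\begin{align*}
\mathcal E\ge\mathcal C(A,H)\ge\mathcal C(A,H_\ell^\star)\ge\sigma^2nt^2/4 .
\end{align*}
At each of the $\ell$ steps, the required coordinate is drawn with conditional probability $q/D$. Thus, given any data and bootstrap sample in $\mathcal G$, we have $\mathcal E\ge\sigma^2nt^2/4$ with probability at least $D^{-\ell}$.

\step{Returning to the ordinary bootstrap}
The data have the same law under $\mP$ and $\mQ$. By Markov's inequality, $\mQ(\mathcal G\mid\text{data})\ge1/2$ with probability at least $1-\beta$. Such data satisfy (G1), so $\sum_ih_i^2\le z^2/\kappa^2$. Given the data, the likelihood ratio $d\mQ/d\mP$ of the $n$ draws has second moment
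\begin{align*}
\Big\{1+\frac1n\sum_{i=1}^n(h_i-\bar h)^2\Big\}^n\le\exp(z^2/\kappa^2).
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{align*}
\mP(\mathcal G\mid\text{data})\ge\tfrac14\exp(-z^2/\kappa^2)=\tfrac14(\log n)^{-c_3/\kappa^2}(2D)^{-C_3/\kappa^2}.
\end{align*}
The theorem follows with $c_2=2+c_3/\kappa^2$ and $C_2$ large. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}
The proof shows that only polylogarithmically many rounded greedy paths can be reached by small changes of the sample, and that the noise in any fixed set can be redrawn by such a change. A union bound over this short list then replaces the union bound over all boxes. We begin with a lemma: a random walk rarely approaches a barrier many times without crossing it.

\begin{lemma}\label{lem:barrier}
Let $W_1,\dots,W_{n'}$, $n'\le n$, be independent Poisson variables with means at least $1/2$. Let $y_1,\dots,y_{n'}$ be fixed numbers taking at most two values, with $\kappa\le|y_i|\le1$, and put $S_j=\sum_{i\le j}W_iy_i$. Fix $\zeta_j\in\mR\cup\{+\infty\}$ and $\tau\ge1$. Divide $\{1,\dots,n'\}$ into consecutive blocks of length $\Delta=\lceil\tau^2\log^2n\rceil$, the last possibly shorter. If $n$ exceeds a constant depending on $\kappa$, then for every integer $v\ge1$,
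\begin{align*}
\mP\big(S_j\le\zeta_j+\tau\text{ for all }j,\text{ and more than $2v$ blocks contain a $j$ with }S_j\ge\zeta_j-\tau\big)\le6(2/3)^v .
\end{align*}
\end{lemma}

\begin{proof}
Let $\Pi$ be Poisson with mean $\mu\ge\Delta/4$, and let $\kappa\le|y|\le1$. We first show that, for every $x$,
\begin{align}\label{eq:hazard}
\mP(x\le y\Pi\le x+2\tau)\le2\,\mP(y\Pi>x+2\tau)+1/n .
\end{align}
We have $\mP(|\Pi-\mu|>3\sqrt{\mu\log n})\le1/n$. Put $d=\lfloor2\tau/|y|\rfloor+1\le3\tau/\kappa$. Consecutive Poisson probabilities have ratio $\mu/(j+1)$, and $d\sqrt{(\log n)/\mu}\le6/(\kappa\sqrt{\log n})\to0$. Hence $\mP(\Pi=j\pm d)\ge\mP(\Pi=j)/2$ whenever $|j-\mu|\le3\sqrt{\mu\log n}$. Shifting $j$ by $d\,\mathrm{sign}(y)$ moves $yj$ from $[x,x+2\tau]$ to above $x+2\tau$. This proves (\ref{eq:hazard}).

Let $U_b$ be the maximum of $S_j-\zeta_j$ over block $b$, and let $\mathcal F_b$ be generated by the $W_i$ in the first $b$ blocks. For $b\ge2$, at least half of the indices in block $b-1$ share one value $y$. Let $\Pi$ be the sum of their $W_i$. Then $\Pi$ is independent of $(U_b-y\Pi,\mathcal F_{b-2})$, and (\ref{eq:hazard}) gives
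\begin{align*}
\mP(|U_b|\le\tau\mid\mathcal F_{b-2})\le2\,\mP(U_b>\tau\mid\mathcal F_{b-2})+1/n .
\end{align*}
Let $\chi_b$ equal $3/2$ if $|U_b|\le\tau$, $0$ if $U_b>\tau$, and $1$ otherwise. Then $\mE(\chi_b\mid\mathcal F_{b-2})\le1+1/n$. So the product of the $\chi_b$ over even $b\ge2$ has mean at most $3$, and so does the product over odd $b\ge3$. On the event in the lemma, one of the two products is at least $(3/2)^v$. Markov's inequality completes the proof.
\end{proof}

In the rest of this subsection, $C$ depends only on $\ell$, $C_\delta$ depends on $\ell$ and $\delta$, and $n$ is large in terms of $\ell$, $\kappa$ and $\delta$. In particular, $1/2\le w_i\le2$.

\step{Conditioning and a crude bound}
The \emph{type} of $E=A_r\cap H_{r+1}$ is the list of coordinates and directions of $H_1,\dots,H_{r+1}$. There are at most $(2D)^\ell$ types. Fix one, let $J$ be its set of coordinates, and condition on the $J$-coordinates of all observations. Since $J$ has fewer than $\ell$ elements, the label vector is still uniform among vectors with $n_1$ ones. Given the labels, the remaining coordinates are independent across observations.

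Identify a set with the indices of the observations that it contains. Let $\mathcal B$ be the family of differences of two boxes in the coordinates $J$. It is now nonrandom and has at most $(n+1)^{4\ell}$ members. For $E\in\mathcal B$, $Z_2(E)$ is a centered hypergeometric variable. Given the data, $Z_0(E)$ and $Z_1(E)$ are centered binomial variables with variances at most $2|E|$. By the inequalities of \citet{hoeffding} and Bernstein, each $Z\in\{Z_0,Z_1,Z_2\}$ satisfies
\begin{align}\label{eq:tail}
\mQ\big(|Z(E)|>2\sqrt{x|E|}+x\big)\le2\exp(-x),
\end{align}
and for $Z_0$ and $Z_1$ this also holds given the data. Hence the event
\begin{align*}
\Omega=\big\{|Z(E)|\le C(\sqrt{|E|\log n}+\log n)\text{ for all }E\in\mathcal B\text{ and all three }Z\big\}
\end{align*}
has probability at least $1-n^{-10\ell}$. By (\ref{eq:decomp}), the same bound holds on $\Omega$ for $|S(E)|$ and $|N(E)-|E||$, with a larger $C$.

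\step{Rounding}
Fix a power of two $s\le n$, and consider the sets $E=A_{r+1}:=A_r\cap H_{r+1}$ with $s\le|E|<2s$. Put
\begin{align*}
u=\lceil s/\log^2n\rceil,\qquad R=\sqrt s\,\log^2n,\qquad\tau=R\log n .
\end{align*}
We round the path recursively, starting from $A_0'=A_0$. The sets $A_{i-1}'\cap H$, where $H$ has the coordinate and direction of $H_i$, are nested. Let $A_i'$ be the smallest of them that has the same value of $\lfloor|\cdot|/u\rfloor$ as $A_{i-1}'\cap H_i$. Then $A_i'\subseteq A_i$ and $|A_i\setminus A_i'|\le i(u-1)$. Write $E'=A_{r+1}'$. If $s\le\log^2n$, then $E'=E$. Otherwise we apply $\Omega$ to $E\setminus E'$. In both cases,
\begin{align}\label{eq:round}
|Z(E)-Z(E')|\le C\sqrt s\qquad\text{on }\Omega .
\end{align}

A \emph{configuration} $\xi\in(\{1,\dots,n\}\times\{0,1\})^n$ records the index and the label of each bootstrap draw. It determines $S$ and $N$ on $\mathcal B$, and hence the greedy paths of the given type. Changing one entry changes each $S(\cdot)$ and $N(\cdot)$ by at most one. Let $\mathcal L_0(\xi)$ be the family of rounded sets $E'$ that arise from $\xi$. Let $\mathcal L(\xi)$ be the union of $\mathcal L_0(\tilde\xi)$ over all $\tilde\xi$ that differ from $\xi$ in at most $R$ entries.

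\step{The list $\mathcal L(\xi)$ is short}
We show that
\begin{align}\label{eq:list}
\mE_{\mQ}\,\#\mathcal L(\xi)\le2(\log n)^{13\ell}.
\end{align}
For a split whose children have sums $S_1,S_2$ and weights $N_1,N_2$, the criterion equals $(S_1+S_2)^2/(N_1+N_2)+F^2/n$, where
\begin{align*}
F(S_1,S_2,N_1,N_2)=\frac{N_2S_1-N_1S_2}{\sqrt{N_1N_2(N_1+N_2)/n}} .
\end{align*}
So a greedy split maximizes $|F|$. The function $F$ is linear in $(S_1,S_2)$. For $N_1,N_2\in[\delta n/2,n]$, its coefficients are bounded by $C_\delta$ and are $C_\delta/n$-Lipschitz.

Assume $\Omega$. Consider a greedy path of a configuration $\tilde\xi$ that differs from $\xi$ in at most $R$ entries. Fix $i\le r$ and write $A=A_{i-1}'$. Let $\mathcal H(A)$ consist of the sets $T=A\cap H$, where $H$ has the coordinate and direction of $H_i$ and splits $A$ in a $\delta$-balanced way. With $S$ computed from $\xi$, put
\begin{align*}
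F_A(T)=F\big(S(T),S(A\setminus T),|T|,|A\setminus T|\big)=\frac{S(T)-S(A)|T|/|A|}{\theta(T)},\qquad\theta(T)=\sqrt{\frac{|T|\,|A\setminus T|}{n|A|}}\le1 .
\end{align*}
Compare this with the value of $F$ for the split of $A_{i-1}$ by the same $H$ under $\tilde\xi$. The sums differ by at most $R+C(\sqrt{u\log n}+\log n)\le CR$. The weights differ by at most $R+C\sqrt{n\log n}+\ell u$. The sums in $F_A(T)$ are at most $C\sqrt{n\log n}$ in absolute value. Thus the two values of $F$ differ by at most
\begin{align*}
C_\delta R+C_\delta\,\omega\big(R+\sqrt{n\log n}+u\big)\le C_\delta R\le\tau/4 .
\end{align*}
Every $H$ that defines a member of $\mathcal H(A)$ also splits $A_{i-1}\supseteq A$ in a $\delta$-balanced way. Moreover $A\cap H_i\in\mathcal H(A)$, because $\ell u\le\delta n$. It follows that $T=A\cap H_i$ satisfies
\begin{align}\label{eq:near}
|F_A(T)|\ge\max_{\mathcal H(A)}|F_A|-\tau/2 .
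\end{align}
This condition involves only $A$ and $\xi$. We now count its solutions.

Order the points of $A$ so that the members of $\mathcal H(A)$ are initial segments. For a sign $\varsigma$ and integers $a,b\in[-n,n]$, define a barrier by
\begin{align*}
\zeta_{|T|}=\varsigma a|T|/|A|+b\,\theta(T)\quad\text{for }T\in\mathcal H(A),\qquad\zeta_j=+\infty\quad\text{for all other }j .
\end{align*}
For $a=\lceil S(A)\rceil$ and $b=\lceil\max|F_A|\rceil$, which lie in $[-n,n]$ on $\Omega$, every $T\in\mathcal H(A)$ has $\varsigma S(T)\le\zeta_{|T|}+\tau$. Every solution of (\ref{eq:near}) with $\varsigma F_A(T)\ge0$ has $\varsigma S(T)\ge\zeta_{|T|}-\tau$.

Given the data, the $W_i$ are independent Poisson$(w_i)$ variables conditioned to sum to $n$, an event of probability at least $1/(3\sqrt n)$. Apply Lemma~\ref{lem:barrier} with $y_i=\varsigma(Y_i-\pi_1)$ and $v=\lceil\log^2n\rceil$, and take a union bound over the polynomially many choices of the step, the box $A$, and $(\varsigma,a,b)$. On $\Omega$, outside a further event of probability $n^{-10\ell}$, the sizes of the solutions of (\ref{eq:near}) then lie in at most $4v$ blocks for every $A$.

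Each block has length at most $\lceil s\log^8n\rceil$, so it meets at most $2\log^{10}n$ values of $\lfloor\cdot/u\rfloor$. Hence, given $A_{i-1}'$, there are at most $\log^{13}n$ possibilities for $A_i'$. At the last step $|E'|<2s$, which leaves at most $2s/u+1\le3\log^2n$ possibilities. Therefore $\#\mathcal L(\xi)\le(\log n)^{13\ell}$ with probability at least $1-2n^{-10\ell}$. Since $\mathcal L(\xi)\subseteq\mathcal B$, (\ref{eq:list}) follows.

\step{Decoupling the list from the noise}
Fix $E'\in\mathcal B$ with $|E'|<2s$, and fix one of the three statistics $Z$. We construct a configuration $\xi'$ that has the law of $\xi$, is close to $\xi$, and is independent of $Z(E')$. For $Z_0$ and $Z_1$, the equality in law and the independence hold given the data.

Suppose that $Z=Z_y$ with $y\in\{0,1\}$. Given the data, let $\Sigma$ be the number of draws in $T=\{i\in E':Y_i=y\}$, and let $\Sigma'$ be an independent copy of $\Sigma$. If $\Sigma'>\Sigma$, choose uniformly $\Sigma'-\Sigma$ of the draws outside $T$ and redraw them from $w$ restricted to $T$. If $\Sigma'<\Sigma$, proceed in the same way with $T$ and its complement exchanged. Given $(\Sigma,\Sigma')$, the result $\xi'$ has the law of $\xi$ conditioned on having $\Sigma'$ draws in $T$. So it has the required law, is independent of $\Sigma$, and differs from $\xi$ in $|\Sigma-\Sigma'|$ entries.

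Suppose that $Z=Z_2$. Let $\Sigma$ be the number of ones in $E'$, and let $\Sigma'$ be an independent copy. If $\Sigma'>\Sigma$, flip $\Sigma'-\Sigma$ uniformly chosen zeros inside $E'$ and equally many uniformly chosen ones outside $E'$. If $\Sigma'<\Sigma$, do the reverse. For each flipped observation, redraw its coordinates outside $J$ from their conditional law given its $J$-coordinates and its new label. As before, the new data have the original law and are independent of $\Sigma$. They differ from the old data in $d=2|\Sigma-\Sigma'|$ observations, so the new weights satisfy $\sum_i|w_i-w_i'|\le4\omega d\le d$. Couple each old bootstrap draw maximally with a draw from the new weights, independently over draws. An entry of the configuration changes only if the two draws differ or the old draw is a flipped observation. The number of changed entries is therefore conditionally binomial with mean at most $3d$.

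In both cases, (\ref{eq:tail}) and Bernstein's inequality show that at most $C(\sqrt{s\log n}+\log n)\le R$ entries change, except with probability $n^{-10\ell}$. When at most $R$ entries change, $E'\in\mathcal L_0(\xi)$ implies $E'\in\mathcal L(\xi')$. By independence and (\ref{eq:tail}),
\begin{align*}
\mQ\big(E'\in\mathcal L_0(\xi),\ |Z(E')|>2\sqrt{2sx}+x\big)\le2\exp(-x)\,\mQ\big(E'\in\mathcal L(\xi)\big)+n^{-10\ell}.
\end{align*}

\step{Completing the proof}
Take $x=15\ell\lambda$. Sum the last display over $E'$ using (\ref{eq:list}), and remove the conditioning. Then sum over the three statistics, the at most $2\log n$ values of $s$, and the types. Including the failure of $\Omega$, the total is at most
\begin{align*}
C(2D)^\ell\log n\,\big\{(2D\log n)^{-15\ell}(\log n)^{13\ell}+(n+1)^{4\ell}n^{-10\ell}\big\},
\end{align*}
which tends to zero uniformly in $D\le n$. In view of (\ref{eq:round}), with probability tending to one every set $E=A_r\cap H$ in the proposition satisfies $|Z(E)|\le C(\sqrt{\lambda|E|}+\lambda)$ for all three $Z$. By (\ref{eq:decomp}),
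\begin{align*}
|S(E)-V(E)|\le C(\sqrt{\lambda|E|}+\lambda),\qquad\big|N(E)-|E|\big|\le C(\sqrt{\lambda|E|}+\lambda)+2\omega|E| .
\end{align*}
Recall that $|V(E)|\le\omega|E|$ and $|S(E)|\le N(E)$. Let $C'$ be a large constant depending on $\ell$. If $|E|\le C'\lambda$, then $N(E)\le C\lambda$, and both terms of $e(E)$ are at most $C\sqrt\lambda$ in absolute value. If $|E|>C'\lambda$, then $|N(E)/|E|-1|\le C\sqrt{\lambda/|E|}+2\omega\le1/2$, and
\begin{align*}
|e(E)|\le C\sqrt\lambda+C\omega\sqrt{|E|}\,\big(\sqrt{\lambda/|E|}+\omega\big)\le C_0\sqrt\lambda ,
\end{align*}
because $\omega^2\sqrt n\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}
By exchanging the labels, we may assume that $\pi_1<1/2$. Let $P_X$ put mass $1/2$ at $-2$ and spread mass $1/2$ uniformly on $[0,1]$. For $0<a\le\pi_1$, set $m(-2)=\pi_1+a$ and $m=\pi_1-a$ on $[0,1]$. This defines a pair $P_0\ne P_1$. It suffices to show that $\mP(\hT^{(1)}<\hT)\to0$, since Markov's inequality then gives $p\to1$ in probability. Let $\mathcal I=\{i:X_i\in[0,1]\}$. An observation is \emph{in-bag} for a tree if $W_i\ge1$. Predictions are bounded, so an event whose probability tends to zero for each tree changes the statistic by only $o_P(1)$.

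\step{Case (a)}
Take $a=\min\{\pi_1,(1-2\pi_1)/10\}$. With probability tending to one, the atom carries both labels and so forms its own leaf. The other leaves are pure, and on $[0,1]$ the tree predicts the label of the nearest in-bag point. Thus, for $i\in\mathcal I$, we may replace $\hmf(X_i)$ by $\sum_{j\in\mathcal I}v_{ij}Y_j$, where $v_{ij}$ is the fraction of trees in which $j$ is the in-bag point nearest to $i$. These weights do not depend on the labels. Put $\gamma_n=n^{-1}\sum_{i,j\in\mathcal I}v_{ij}^2$.

A given set of $r$ observations is out of bag with probability at most $\exp(-r)$. So the longest run of consecutive out-of-bag points in $[0,1]$ has second moment $O(\log^2n)$. This has two consequences. First, changing one label changes $n^{-1}\sum_{i\in\mathcal I}(\sum_jv_{ij}Y_j-\pi_1)^2$ by $O_P(n^{-1}\log n)$, uniformly over the labels. Second, by the Efron--Stein inequality for the $nM$ draws, the conditional variance of $\gamma_n$ given the $X_i$ is $O(n^{-1}\log^2n)$. In particular, $\gamma_n$ is the same for the observed and the permuted forest up to $o_P(1)$. Keeping only the diagonal terms and using Jensen's inequality, we also have $\gamma_n\ge(1-e^{-1})^2/2-o_P(1)\ge0.19-o_P(1)$.

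The observed labels in $\mathcal I$ are independent Bernoulli$(\pi_1-a)$ variables. The permuted labels can be coupled with independent Bernoulli$(\pi_1)$ variables so that they differ in $O_P(\sqrt n)$ places. Computing conditional means, applying the Efron--Stein inequality to the labels, and adding the contribution of the atom, we obtain
\begin{align*}
\hT=a^2+(\pi_1-a)(\pi_0+a)\gamma_n+o_P(1),\qquad\hT^{(1)}=\pi_1\pi_0\gamma_n+o_P(1).
\end{align*}
Hence $\hT^{(1)}-\hT\ge0.19\,a(1-2\pi_1)-a^2-o_P(1)$, and the constant on the right is positive.

\step{Case (b)}
Take $a=\pi_1$, so that all observed labels in $[0,1]$ are zero. With probability tending to one, the first split separates the atom and no further split is made. Hence $\hT=\pi_1^2+o_P(1)$.

Now let $Y_i$ denote the permuted labels. A leaf with both labels contains at most $s=2k-1$ distinct in-bag values, since it would otherwise have an admissible split. In a given tree, order the in-bag points of $[0,1]$ and discard the first $s-1$. For each remaining point $i$, let $N_i$ be the total bootstrap weight of the in-bag points of $[0,1]$ at most $s-1$ places from it. The prediction of the tree at $X_i$ is at least $Y_i/N_i$. There are $\{(1-e^{-1})/2+o_P(1)\}n$ such points, and $\sum_iN_i\le\{s+o_P(1)\}n$. By the Cauchy--Schwarz inequality, $n^{-1}\sum_iN_i^{-1}\ge0.099/s-o_P(1)$.

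Averaging over trees gives $\hmf(X_i)\ge Y_iv_i$, where the $v_i\in[0,1]$ do not depend on the permutation and have average at least $0.099/s-o_P(1)$. Therefore
\begin{align*}
\big(\widehat\pi_1\hT^{(1)}\big)^{1/2}\ge\frac1n\sum_{i=1}^nY_i\{\hmf(X_i)-\widehat\pi_1\}\ge\pi_1(0.099/s-\pi_1)-o_P(1).
\end{align*}
Since $\pi_1\le1/(200s^2)$, we have $0.099/s-\pi_1>\sqrt{\pi_1}$. Thus $\hT^{(1)}$ exceeds $\pi_1^2$ by a positive constant with probability tending to one. \qed

\end{document}
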